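# Semiparametric Contextual Bandits with Arbitrary Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semiparametric contextual bandits in which the reward is a nonlinear utility of an observed outcome. As in Krishnamurthy, Wu and Syrgkanis (2018), the outcome is a $d$-dimensional linear effect of the action plus an adversarial baseline, but now the baseline affects which action is best. We show that a full-information regret bound against any policy class carries over to this setting at an additive cost of $O(d\sqrt T\log(LT))$, where $L$ is the Lipschitz constant of the bounded utility. The cost does not depend on the policy class or the number of actions, and the result holds even when counterfactual rewards cannot be estimated. A nearly matching lower bound shows that the logarithm of $L$ is needed. We also give an efficient algorithm whose cost is linear in $L$, and show that this exponent is optimal for efficient algorithms if learning parity with noise is hard. The main technical tool is a sharp leverage-score inequality for the characters of a finite abelian group.

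## 1 Introduction

In many sequential decision problems an action shifts a measured outcome, and what matters is a nonlinear function of that outcome. A dose shifts a laboratory value, and the clinician wants the value inside a therapeutic window. A price shifts demand, and the seller earns the price times the demand that her stock can cover. The shift caused by the action is often simple, while the level from which it starts is not.

Krishnamurthy et al. (2018) built the semiparametric contextual bandit on this asymmetry. They sought to combine the guarantees of *parametric* algorithms, which model the reward, with the robustness of *agnostic* algorithms, which only compete with a class of policies. For a linear effect added to an adversarial baseline they obtained regret $\tilde O(d\sqrt T)$, the same as without the baseline.

Their answer relies on the reward being equal to the outcome. The baseline then cancels from every comparison between actions, so the parameter alone determines the best policy. With a nonlinear utility this is no longer so, since the right dose depends on where the patient starts. The learner faces an agnostic problem on top of a parametric one, and it sees the baseline only through the unknown parameter. We therefore ask:

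> *If only the effect of the action is modeled, how much more does bandit feedback cost than full information, for an arbitrary utility and an arbitrary policy class?*

We show that the extra cost is additive, and is essentially the regret of a linear bandit. For a finite policy class $\Pi$ and $L$-Lipschitz utilities with values in $[0,1]$, our algorithm has regret

$$O\Big(\sqrt{T\log|\Pi|}+d\sqrt T\log(LT)\Big)$$

against an adaptive adversary, with any number of actions. The first term can be replaced by the regret of any full-information learner. No convexity is needed, and a version of the bound holds for discontinuous utilities.

The logarithmic dependence on $L$ is the unexpected part. In general the parameter can be estimated only to accuracy $T^{-1/2}$. Once $L$ is much larger than $\sqrt T$, an estimate may therefore say nothing about the reward of an action that was not played, yet the bound barely changes. We prove that the logarithm is necessary, up to a factor $\log(d\log L)$. Computation behaves differently. A simple efficient algorithm has additive cost $\tilde O(Ld\sqrt T)$, and under a standard cryptographic assumption no efficient algorithm lowers the exponent of $L$. These results are stated in Section 3.

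On a technical level, we replace estimation by an algebraic argument. If two parameters are hard to distinguish on the actions we play, then the law of the baseline is nearly invariant under certain shifts. Invariance is preserved when shifts are added, so it extends to actions we have not played. In Section 4 we make this quantitative by showing that leverage scores for the characters of a finite abelian group $\mathcal Z$ have mean at most $\log_2|\mathcal Z|$. This quantity plays the role of the dimension.

## 2 Preliminaries

There are $T\ge2$ rounds and a finite set $\mathcal A$ of $K$ actions. In round $t$ the learner sees a context $x_t$, which contains features $z_{t,a}\in\mathbb R^d$ for $a\in\mathcal A$ and any other side information. Action $a$ has outcome and reward

$$y_t(a)\triangleq\langle\theta,z_{t,a}\rangle+f_t,\qquad r_t(a)\triangleq u_t(y_t(a),a).\tag{1}$$

The parameter $\theta$ is unknown. The baseline $f_t$, which includes any noise, is never revealed. The learner plays $a_t$ and observes $y_t\triangleq y_t(a_t)$ and the utility function $u_t$. Usually the utility is known in advance, but we need it only after the action.

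**Assumption 1 (Environment).** An adversary chooses $(x_t,f_t,u_t)$ before $a_t$ is drawn. It may randomize, and it may use $\theta$ and everything that happened in earlier rounds.

**Assumption 2 (Boundedness).** We have $\|\theta\|_2\le1$, $\|z_{t,a}\|_2\le1$ and $|f_t|\le1$. Each $u_t:\mathbb R\times\mathcal A\to[0,1]$ is measurable.

A policy $\pi$ maps contexts to actions, and the regret against it is

$$\mathrm{Reg}(\pi)\triangleq\sum_{t=1}^T r_t(\pi(x_t))-r_t(a_t).$$

To treat all utilities at once, we also use regret at *resolution* $\gamma>0$. It credits the policy only with reward that survives a perturbation of its outcome by $\gamma$:

$$r_t^\gamma(a)\triangleq\inf_{|y-y_t(a)|\le\gamma}u_t(y,a),\qquad \mathrm{Reg}^\gamma(\pi)\triangleq\sum_{t=1}^T r^\gamma_t(\pi(x_t))-r_t(a_t).$$

The policy class $\Pi$ enters only through a full-information learner.

**Assumption 3 (Full-information learner).** We have a procedure that maps contexts $x_{1:t}$ and reward vectors $g_1,\dots,g_{t-1}\in[0,1]^{\mathcal A}$ to a distribution $p_t\in\Delta(\mathcal A)$. For some numbers $R_T(\pi)\ge0$, every input sequence and every $\pi\in\Pi$ satisfy
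$$\sum_{t=1}^T g_t(\pi(x_t))-\langle p_t,g_t\rangle\le R_T(\pi).$$

Exponential weights gives $R_T(\pi)=\sqrt{T\ln|\Pi|/2}$. A randomized learner with an expected regret bound on fixed sequences also qualifies, with $p_t$ the law of its action.

**Related work.** Action-independent baselines were studied by Greenewald et al. (2017) and Krishnamurthy et al. (2018). Later work gave Thompson sampling algorithms (Kim and Paik, 2019), kernel versions (Kirschner and Krause, 2021), and sharp rates for fixed actions (Kim et al., 2025; Kim, 2026). Jin (2026) studied the dependence on $K$ for adaptive action sets without a baseline. In all of these papers the reward is the outcome.

Nonlinear objectives of a linear outcome have mostly been studied with i.i.d. noise. Cassel et al. (2022) obtain $\sqrt T$ regret for convex Lipschitz costs, and Jagadeesan et al. (2022) do so for Lipschitz losses in location families. Both bounds grow polynomially with the Lipschitz constant. Kakade et al. (2020) avoid a Lipschitz assumption by requiring Gaussian noise. Nambiar et al. (2019) allow a misspecified baseline for the particular utility of pricing. Hazan et al. (2020) allow adversarial disturbances and a state, and obtain $T^{2/3}$ regret for convex Lipschitz costs.

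Our weight update is an instance of exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021), in the high-probability form of Foster et al. (2022). Xu and Zeevi (2023) combine such updates with posterior sampling, and Liu et al. (2025) apply them to partly adversarial environments. This framework reduces regret to an information ratio or decoupling inequality (Russo and Van Roy, 2016; Zhang, 2022). Our contribution is to prove such an inequality for model (1), uniformly over utilities and baseline distributions.

The leverage scores we use also appear in the sparsification of codes and Cayley graphs (Khanna et al., 2024; Hsieh et al., 2025), where polylogarithmic bounds are known. Our proof of the sharp bound shifts a Gibbs measure in two opposite directions, a device familiar from Pfister (1981).

## 3 Algorithm and Results

### 3.1 A Lower Bound

We first show that some dependence on the regularity of the utility is unavoidable, even with i.i.d. noise.

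**Proposition 1.** *Let $d,m,T$ be positive integers with $dm\le\sqrt T$, and let $L\ge400\,dT(20dm)^m$. For every algorithm there is an instance in which its expected regret against some fixed action is at least $dm\sqrt T/140$. The instance has $2^{dm}$ actions with fixed features, i.i.d. baselines with a known law, and a single known $L$-Lipschitz utility.*

The proof is in Appendix A. It packs $m$ hidden signs into the digits of each coordinate of $\theta$, and uses an oscillating utility to read off the digit of the outcome that holds an inner product in dimension $dm$.

The full-information regret of this instance is at most $\sqrt{dmT}$, so for large $dm$ the bound is due to bandit feedback. For $d\le\sqrt T$ and $L\ge(400dT)^2$, the largest admissible $m$ gives regret

$$\Omega\Big(\min\Big\{T,\ \frac{d\sqrt T\log L}{\log(d\log L)}\Big\}\Big).\tag{2}$$

With no bound on $L$, regret is linear even for $d=1$. This is why we use a resolution for general utilities.

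There is also an obstacle to the obvious approach, which is to estimate the missing rewards. Take two actions with features $0$ and $1$, an integer $L$, and $\theta\in\{0,1/L\}$. Let $f_t$ be uniform on $\{0,1/L,\dots,1-1/L\}$, and let the utility of $j/L$ be the parity of $j$, interpolated linearly. The two rewards always agree under one parameter and always differ under the other. The two transcripts have total variation distance at most $T/L$. For $L\gg T$, the reward of the unplayed action thus cannot be guessed noticeably better than by a coin flip.

### 3.2 The Algorithm

We describe the algorithm for a finite version of (1). Features lie in a finite abelian group $\mathcal Z$ with $|\mathcal Z|\ge2$. Baselines and outcomes lie in a finite abelian group $\mathcal Y$. The parameter belongs to a known set $\Theta$ of homomorphisms from $\mathcal Z$ to $\mathcal Y$, and

$$y_t(a)=\theta(z_{t,a})+f_t,\qquad u_t:\mathcal Y\times\mathcal A\to[0,1]\ \text{ arbitrary}.\tag{3}$$

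The example to keep in mind is $\mathcal Z=\Theta=\mathbb Z_Q^d$ and $\mathcal Y=\mathbb Z_Q$, with the inner product modulo $Q$. For real outcomes we round the data, add a small random dither, and run the algorithm on this example. Throughout, $\ell\triangleq\log_2|\mathcal Z|$.

---

**Algorithm 1: SAIL (Sampling Among Imputing Learners)**

Input: $T$ and $\delta\in(0,1)$. Set $\eta\gets\sqrt{\ln(2|\Theta|/\delta)/(61\ell T)}$ and let $w_1$ be uniform on $\Theta$. Start one copy of the full-information learner for each $\vartheta\in\Theta$.

For $t=1,\dots,T$:

1. Observe $x_t$ and obtain a distribution $p_{t,\vartheta}$ from each copy.
2. Play $a_t\sim p_t\triangleq\sum_\vartheta w_t(\vartheta)p_{t,\vartheta}$. Observe $y_t$ and $u_t$.
3. Give copy $\vartheta$ the reward vector $a\mapsto u_t\big(y_t+\vartheta(z_{t,a}-z_{t,a_t}),a\big)$.
4. Define $G_t(\vartheta,f)\triangleq\sum_a\big(p_{t,\vartheta}(a)-p_t(a)\big)\,u_t(\vartheta(z_{t,a})+f,a)$. Without using $a_t$ or $y_t$, find positive distributions $v_t(\cdot\mid a,y)\in\Delta(\Theta)$, one for each $(a,y)$, such that
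$$\forall\vartheta\in\Theta,\ f\in\mathcal Y:\quad \mathbb E_{a\sim p_t}\sqrt{\frac{w_t(\vartheta)}{v_t(\vartheta\mid a,\vartheta(z_{t,a})+f)}}\le1-\eta\,G_t(\vartheta,f)+61\eta^2\ell.\tag{4}$$
5. Set $w_{t+1}\gets v_t(\cdot\mid a_t,y_t)$.

---

**Imputation.** A candidate parameter and one observed outcome determine the outcomes of all other actions. Each copy learns from the rewards that its candidate implies. The copy holding $\theta$ receives the true reward vector, whichever action was played, so it enjoys the full-information guarantee. It remains to do almost as well as this copy without knowing which one it is.

**Weight update.** There is no likelihood for the outcomes, since the baseline is adversarial. Program (4) supplies a substitute for Bayes' rule. The quantity $G_t(\vartheta,f)$ is the advantage of copy $\vartheta$ over our own play if the parameter is $\vartheta$ and the baseline is $f$. The constraint asks that the weight of the true parameter tend to grow whenever its copy has an advantage. The program is convex, and Lemma 9 shows that it is always feasible.

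### 3.3 The Main Result

**Theorem 2.** *Under Assumptions 1–3, fix $\gamma\in(0,1]$ and $\delta\in(0,1)$, and run SAIL with the rounding of Appendix B. With probability at least $1-\delta$, simultaneously for all $\pi\in\Pi$,*
$$\mathrm{Reg}^\gamma(\pi)\le R_T(\pi)+O\Big(d\sqrt T\log\frac{T}{\gamma\delta}\Big).$$

The hidden constant is universal. Since $\gamma$ appears only inside the logarithm, very mild regularity of either the utility or the baseline gives a bound on the exact regret.

**Corollary 3.** *Under Assumptions 1–3, the following bounds are achievable.*

*(i) Suppose $|u_t(y,a)-u_t(y',a)|\le L|y-y'|^\alpha$ with known $L\ge1$ and $\alpha\in(0,1]$. With probability at least $1-\delta$, for all $\pi\in\Pi$,*
$$\mathrm{Reg}(\pi)\le R_T(\pi)+O\big(\alpha^{-1}d\sqrt T\log(LT/\delta)\big).$$

*(ii) Suppose that, given the past and $(x_t,u_t)$, the laws of $f_t$ and $f_t+e$ are within total variation distance $\Lambda|e|$ for all $e$, with known $\Lambda\ge1$. For arbitrary utilities and each $\pi\in\Pi$,*
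$$\mathbb E\,\mathrm{Reg}(\pi)\le R_T(\pi)+O\big(d\sqrt T\log(\Lambda T)\big).$$

In the finite model no regularity is needed at all.

**Theorem 4.** *In model (3), under Assumptions 1 and 3, with probability at least $1-\delta$, SAIL satisfies for all $\pi\in\Pi$*
$$\mathrm{Reg}(\pi)\le R_T(\pi)+17\sqrt{T\log_2|\mathcal Z|\,\ln(2|\Theta|/\delta)}.$$

Theorem 4 includes vector outcomes. For instance, $\mathcal Y=\mathbb Z_Q^k$ and $\Theta=\mathbb Z_Q^{k\times d}$ give an additive term of order $d\sqrt{kT}\log(Q/\delta)$.

**Comparison with Krishnamurthy et al. (2018).** Their bound is $O(d\sqrt T\log(T/\delta))$ when the reward is the outcome. Our additive term has the same order for every utility with $L\le\mathrm{poly}(T)$. Our analysis also recovers their rate, though not their running time. The proof compares only with the true copy, so we may take a linear utility and let copy $\vartheta$ play greedily for $\vartheta$.

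**Comparison with agnostic contextual bandits.** EXP4 applies to our problem and has regret $O(\sqrt{KT\log|\Pi|})$ (Auer et al., 2002). Linear bandit estimators cannot remove the factor $K$, because the rewards are not linear in the features. In our bound neither $K$ nor $d$ multiplies the complexity of $\Pi$. Guarantees that depend on the comparator transfer as well. With the learner of Daniely et al. (2015), we obtain regret $\tilde O(\sqrt{ST}+d\sqrt T)$ against action sequences with $S$ switches, for all $S$ at once. Such adaptation to $S$ is impossible for general bandits against an adaptive adversary (Marinov and Zimmert, 2021).

**Comparison with stochastic models.** To our knowledge, logarithmic dependence on $L$ was not known even for i.i.d. noise with a general law. Proposition 1 holds in that easier setting. In the range of (2), an adversarial baseline therefore costs at most a factor $O(\log(d\log L))$ over i.i.d. noise in the worst case.

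### 3.4 Computation

SAIL runs a number of learners that is exponential in $d$. A single learner suffices if we accept linear dependence on $L$.

**Theorem 5.** *Under Assumptions 1–3, suppose each $u_t(\cdot,a)$ is $L$-Lipschitz, with $L\ge1$. There is an algorithm that in each round uses one step of the full-information learner, $K$ evaluations of $u_t$ and $O(Kd^2)$ further operations, and satisfies*
$$\mathbb E\sup_{\pi\in\Pi}\big[\mathrm{Reg}(\pi)-R_T(\pi)\big]=O\big(Ld\sqrt T\log T\big).$$

The algorithm, given in Appendix C, feeds optimistic rewards to the learner, as Sessa et al. (2019) do in games with observed opponents. Since our baseline is hidden, the bonus is measured from the action just played.

The gap between $L$ and $\log L$ is inherent under the decisional *learning parity with noise* (LPN) assumption (Blum et al., 1993). Let $s$ be uniform in $\{0,1\}^d$. An LPN sample is $(\zeta,\langle s,\zeta\rangle+e\bmod2)$, with fresh uniform $\zeta\in\{0,1\}^d$ and $e\sim\mathrm{Bernoulli}(1/4)$. The assumption is that no polynomial-time algorithm distinguishes polynomially many such samples from uniform ones with non-negligible advantage.

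**Theorem 6.** *Assume LPN, and fix constants $C>0$ and $c\in(0,1)$. No algorithm running in time $\mathrm{poly}(d,K,T,L)$ has expected regret at most*
$$C\,\big(d\log(KLT)\big)^C\,L^{1-c}\sqrt T$$
*against every fixed action, on all instances with $L$-Lipschitz utilities and $L\ge1$.*

The proof is in Appendix D. For fixed actions, exponential weights solves the full-information problem efficiently, so the hardness comes from bandit feedback.

## 4 Proof Sketch

In this section we give the complete proof of Theorem 4, which contains the main ideas. We then outline the rounding argument for Theorem 2, which is carried out in Appendix B.

The proof has three steps. We bound the leverage scores of characters, deduce a decoupling inequality for shifted distributions, and use duality to show that (4) is feasible.

A character of $\mathcal Z$ is a homomorphism $\chi$ into the complex unit circle. The characters form a group of size $|\mathcal Z|$ under multiplication. Write $h_\chi(s)\triangleq|1-\chi(s)|^2$.

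**Lemma 7 (Leverage scores of characters).** *Let $\rho\in\Delta(\mathcal Z)$ and $\lambda(\chi)\triangleq\mathbb E_{s\sim\rho}h_\chi(s)$. Define*
$$\sigma(s)\triangleq\max_{\chi:\lambda(\chi)>0}\frac{h_\chi(s)}{\lambda(\chi)},$$
*where an empty maximum is zero. Then $\mathbb E_{s\sim\rho}\,\sigma(s)\le\log_2|\mathcal Z|$.*

With squared linear forms on $\mathbb R^d$ in place of $h_\chi$, the score $\sigma$ is the usual leverage score, whose mean is at most $d$. Equality holds in the lemma when $\rho$ is uniform on a basis of $\mathbb Z_2^n$.

*Proof.* Let $\chi,\omega$ be characters with $\chi(s)=e^{ia}$ and $\omega(s)=e^{ib}$. Since $h_\chi(s)=2-2\cos a$, the addition formulas give, at the point $s$,

$$h_{\chi\omega}+h_{\chi\bar\omega}=2h_\chi+2h_\omega-h_\chi h_\omega,\qquad h_{\chi\omega}\,h_{\chi\bar\omega}=(h_\omega-h_\chi)^2.\tag{5}$$

For $\beta\ge0$, put $\Phi(\beta)\triangleq\sum_\chi e^{-\beta\lambda(\chi)}$ and $\mu_\beta(\chi)\triangleq e^{-\beta\lambda(\chi)}/\Phi(\beta)$. The first identity in (5) gives $\lambda(\chi\omega)+\lambda(\chi\bar\omega)\le2\lambda(\chi)+2\lambda(\omega)$, and hence

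$$\sqrt{\mu_\beta(\chi\omega)\mu_\beta(\chi\bar\omega)}\ge e^{-\beta\lambda(\omega)}\mu_\beta(\chi).$$

Let $m_\beta(s)\triangleq\sum_\chi\mu_\beta(\chi)h_\chi(s)$. We reindex this sum by $\chi\omega$ and by $\chi\bar\omega$, and apply the AM-GM inequality and the second identity in (5):

$$
\begin{aligned}
m_\beta(s)&=\frac12\sum_\chi\Big[\mu_\beta(\chi\omega)h_{\chi\omega}(s)+\mu_\beta(\chi\bar\omega)h_{\chi\bar\omega}(s)\Big]\\
&\ge e^{-\beta\lambda(\omega)}\sum_\chi\mu_\beta(\chi)\,|h_\omega(s)-h_\chi(s)|
\ \ge\ e^{-\beta\lambda(\omega)}\big(h_\omega(s)-m_\beta(s)\big).
\end{aligned}
$$

Thus $m_\beta(s)\ge h_\omega(s)/(1+e^{\beta\lambda(\omega)})$. For $\lambda>0$ we have $\int_0^\infty(1+e^{\beta\lambda})^{-1}d\beta=(\ln2)/\lambda$. Integrating over $\beta$ and maximizing over $\omega$ gives

$$\sigma(s)\ln2\le\int_0^\infty m_\beta(s)\,d\beta.$$

Finally, $\mathbb E_{s\sim\rho}m_\beta(s)=\sum_\chi\mu_\beta(\chi)\lambda(\chi)=-\frac{d}{d\beta}\ln\Phi(\beta)$. We have $\Phi(0)=|\mathcal Z|$, and $\Phi\ge1$ because of the trivial character. So the mean of the integral is at most $\ln|\mathcal Z|$. ∎

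For the second step, let $\tau_y$ denote translation on $\mathbb R^{\mathcal Y}$, so that $(\tau_y\phi)(x)=\phi(x-y)$. It preserves the Euclidean norm $\|\cdot\|$. We fix a round and drop its index, so $p=\sum_\vartheta w(\vartheta)p_\vartheta$. The next lemma bounds a discrepancy on the actions that a candidate recommends by the same discrepancy on the actions that we play.

**Lemma 8 (Decoupling).** *Take any vectors $\phi_\vartheta,\psi_a\in\mathbb R^{\mathcal Y}$, and let $e(\vartheta,a)\triangleq\|\tau_{\vartheta(z_a)}\phi_\vartheta-\psi_a\|$. Then*
$$\mathbb E_{\vartheta\sim w,\,a\sim p_\vartheta}\,e(\vartheta,a)\le7\sqrt{\ell\cdot\mathbb E_{\vartheta\sim w,\,a\sim p}\,e(\vartheta,a)^2},$$
*where $\vartheta$ and $a$ are independent on the right.*

*Proof.* Let $\varepsilon^2$ be the expectation on the right. Draw $\vartheta\sim w$ and $a\sim p_\vartheta$, and independently draw $\vartheta'\sim w$ and $b,b'\sim p$. Put $\kappa=\vartheta-\vartheta'$, which is a homomorphism. For an action $i$ and $s\in\mathcal Z$, define

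$$D(i)\triangleq\|\tau_{\kappa(z_i)}\phi_\vartheta-\phi_{\vartheta'}\|=\|\tau_{\vartheta(z_i)}\phi_\vartheta-\tau_{\vartheta'(z_i)}\phi_{\vartheta'}\|,\qquad N(s)\triangleq\|\tau_{\kappa(s)}\phi_\vartheta-\phi_\vartheta\|.$$

Since $N(z_i-z_j)=\|\tau_{\kappa(z_i)}\phi_\vartheta-\tau_{\kappa(z_j)}\phi_\vartheta\|$, the triangle inequality gives

$$|D(i)-D(j)|\le N(z_i-z_j)\le D(i)+D(j).\tag{6}$$

It follows that

$$e(\vartheta,a)\le e(\vartheta',a)+D(a)\le e(\vartheta',a)+D(b)+N(z_a-z_b).\tag{7}$$

The action $a$ has marginal law $p$ and is independent of $\vartheta'$, so $\mathbb E\,e(\vartheta',a)\le\varepsilon$. Also $D(b)\le e(\vartheta,b)+e(\vartheta',b)$, so $\mathbb E\,D(b)^2\le4\varepsilon^2$.

For the last term, expand $\phi_\vartheta$ in the orthonormal Fourier basis of $\mathcal Y$. Parseval's identity gives

$$N(s)^2=\sum_{\xi}|\hat\phi_\vartheta(\xi)|^2\,h_{\xi\circ\kappa}(s),$$

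where $\xi$ ranges over the characters of $\mathcal Y$. Each $\xi\circ\kappa$ is a character of $\mathcal Z$.

Apply Lemma 7 with $\rho$ the law of $z_{b'}-z_b$, and put $\bar N^2\triangleq\mathbb E_{s\sim\rho}N(s)^2$. On the support of $\rho$, every character satisfies $h_\chi(s)\le\sigma(s)\lambda(\chi)$, including those with $\lambda(\chi)=0$. Hence $N(s)^2\le\sigma(s)\bar N^2$ there. The upper bound in (6) gives $\mathbb E\,\bar N^2\le16\varepsilon^2$. Since $z_a-z_b$ also has law $\rho$, the Cauchy–Schwarz inequality yields

$$\mathbb E\,N(z_a-z_b)\le\sqrt{\mathbb E\,\sigma(z_a-z_b)}\,\sqrt{\mathbb E\,\bar N^2}\le4\varepsilon\sqrt\ell.$$

The expectation of (7) is therefore at most $(3+4\sqrt\ell)\varepsilon\le7\varepsilon\sqrt\ell$. ∎

In the third step we apply Lemma 8 to square roots of probability mass functions. We use the standard bound $\mathrm{TV}(P,P')\le\|\sqrt P-\sqrt{P'}\|$. This is why boundedness is the only property of the utility that we need.

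**Lemma 9 (Feasibility).** *For every positive $w$, all distributions $p_\vartheta$, all features, every $u:\mathcal Y\times\mathcal A\to[0,1]$ and every $\eta>0$, Program (4) has a solution.*

*Proof.* For $\nu\in\Delta(\Theta\times\mathcal Y)$ and positive $v$, let

$$F(v,\nu)\triangleq\mathbb E_{(\vartheta,f)\sim\nu}\left[\mathbb E_{a\sim p}\sqrt{\frac{w(\vartheta)}{v(\vartheta\mid a,\vartheta(z_a)+f)}}+\eta\,G(\vartheta,f)\right].$$

This function is continuous, convex in $v$ and linear in $\nu$. Both domains are convex, and that of $\nu$ is compact. By the minimax theorem of Sion (1958), $\inf_v\max_\nu F=\max_\nu\inf_vF$. It suffices to show that $\inf_vF(v,\nu)\le1+60.5\,\eta^2\ell$ for each $\nu$, because the slack to $61\eta^2\ell$ then gives a feasible $v$.

Fix $\nu$, and let $\nu_a$ be the law of $\vartheta(z_a)+f$ under $\nu$. Define

$$c_\vartheta\triangleq\sqrt{\nu(\vartheta)/w(\vartheta)},\qquad\phi_\vartheta\triangleq\sqrt{\nu(\cdot\mid\vartheta)},\qquad\psi_a\triangleq\sqrt{\nu_a},$$

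with an arbitrary conditional law when $\nu(\vartheta)=0$. Take $v$ to be the posterior, $v(\vartheta\mid a,y)=\nu(\vartheta,y-\vartheta(z_a))/\nu_a(y)$, defined arbitrarily when $\nu_a(y)=0$. It is positive at every entry that contributes to $F(v,\nu)$, so its value is a limit of values at positive $v$. Since $\mathbb E_wc_\vartheta^2=1$, the first part of $F$ equals

$$\mathbb E_{\vartheta\sim w,\,a\sim p}\,c_\vartheta\langle\tau_{\vartheta(z_a)}\phi_\vartheta,\psi_a\rangle=1-\frac I2,\qquad I\triangleq\mathbb E_{\vartheta\sim w,\,a\sim p}\|c_\vartheta\tau_{\vartheta(z_a)}\phi_\vartheta-\psi_a\|^2.$$

For nonnegative unit vectors $\phi,\psi$ and $c\ge0$, we have

$$\|c\phi-\psi\|^2\ge(c-1)^2,\qquad\|c\phi-\psi\|^2\ge1-\langle\phi,\psi\rangle^2\ge\tfrac12\|\phi-\psi\|^2.$$

By the first inequality, the $\Theta$-marginal of $\nu$ is within total variation distance $\sqrt I$ of $w$. By the second, $\mathbb E_{\vartheta\sim w,\,a\sim p}\,e(\vartheta,a)^2\le2I$, with $e$ as in Lemma 8.

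Let $\bar u(\vartheta,a)$ and $\bar u(a)$ be the means of $u(\cdot,a)$ under the mass functions $(\tau_{\vartheta(z_a)}\phi_\vartheta)^2$ and $\psi_a^2$. They lie in $[0,1]$ and differ by at most $e(\vartheta,a)$. Therefore

$$
\begin{aligned}
\mathbb E_\nu G&=\mathbb E_{\vartheta\sim\nu,\,a\sim p_\vartheta}\bar u(\vartheta,a)-\mathbb E_{a\sim p}\bar u(a)\\
&\le\sqrt I+\mathbb E_{\vartheta\sim w,\,a\sim p_\vartheta}\big[\bar u(\vartheta,a)-\bar u(a)\big]\ \le\ \sqrt I+7\sqrt{2\ell I}\ \le\ 11\sqrt{\ell I}.
\end{aligned}
$$

We conclude that $\inf_vF(v,\nu)\le1-I/2+11\eta\sqrt{\ell I}\le1+60.5\,\eta^2\ell$. ∎

*Proof of Theorem 4.* Write $G_t\triangleq G_t(\theta,f_t)=\langle p_{t,\theta}-p_t,r_t\rangle$. Condition on the past and on $(x_t,f_t,u_t)$. Then $v_t$ and $G_t$ are fixed and $a_t\sim p_t$. Constraint (4) at $(\theta,f_t)$ shows that the conditional mean of $\sqrt{w_t(\theta)/w_{t+1}(\theta)}$ is at most $\exp(-\eta G_t+61\eta^2\ell)$. Hence

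$$\sqrt{\frac{w_1(\theta)}{w_{t+1}(\theta)}}\ \exp\Big(\eta\sum_{i\le t}G_i-61\eta^2\ell t\Big)$$

is a nonnegative supermartingale that starts at $1$. Its first factor is at least $|\Theta|^{-1/2}$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_{t=1}^TG_t\le\frac{\ln(2|\Theta|/\delta)}{\eta}+61\eta\ell T\le16\sqrt{\ell T\ln(2|\Theta|/\delta)}.$$

By the Azuma–Hoeffding inequality, $\sum_t\langle p_t,r_t\rangle-r_t(a_t)\le\sqrt{T\ln(2/\delta)/2}$ with probability at least $1-\delta/2$. Copy $\theta$ receives exactly the vectors $r_t$, so Assumption 3 gives $\sum_tr_t(\pi(x_t))-\langle p_{t,\theta},r_t\rangle\le R_T(\pi)$ for all $\pi$. Adding the three bounds proves the theorem. ∎

**Extending to real outcomes.** Rounding $\theta$ and the features leaves a small error that depends on the action, so the rounded data do not satisfy (3) exactly. We hide this error by adding a uniform dither that is much wider than the error and narrower than $\gamma$. With high probability the resulting run coincides with a run in the finite model, with $Q=\mathrm{poly}(dT/(\gamma\delta))$. Both logarithms in Theorem 4 are then of order $d\log Q$, which gives Theorem 2.

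## 5 Discussion

A linear model for the effect of the action is enough to bring bandit learning within an additive $\tilde O(d\sqrt T)$ of full information, for any policy class and almost any bounded utility. The steepness of the utility costs a logarithm statistically, and under LPN it costs a linear factor computationally.

Our results require that the outcome be observed and the utility revealed. They also require that the action shift the whole distribution of the outcome, so a model for the mean alone is not covered. Two questions remain. One is to close the factor $\log(d\log L)$ between (2) and Corollary 3. The other is whether natural utilities, such as the indicator of a target window, admit efficient algorithms with logarithmic dependence on the resolution. The hard instances in Theorem 6 oscillate many times and do not rule this out.

## A Proof of Proposition 1

We embed a hypercube linear bandit in dimension $dm$ and apply the coordinatewise testing argument that is standard for linear bandits (cf. Dani et al., 2008).

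**Construction.** Set

$$B=20dm,\qquad q=B^m,\qquad n=100\,dqT,\qquad\Delta=\frac{B}{40\sqrt T}\le\frac12.$$

Actions $a$ and hidden signs $s$ lie in $\{\pm1\}^{d\times m}$, with columns indexed by $j=0,\dots,m-1$. Define integer vectors $Z(a),S\in\mathbb Z^d$ by

$$Z_i(a)=\sum_ja_{ij}B^j,\qquad S_i=\sum_js_{ij}B^{m-1-j}.$$

Their entries are at most $q$ in absolute value. Hence $z_a=Z(a)/\sqrt{qn}$ and $\theta=S/\sqrt{qn}$ have norm at most one.

The baseline is $f=(V+qW)/(qn)\in[0,1]$, with $V$ and $W$ independent. Here $W$ is uniform on $\{0,\dots,n-1\}$, and

$$\mathbb P(V=v)=\frac{1+\Delta\cos(2\pi v/q)}{q},\qquad v=0,\dots,q-1.$$

The utility is $u(y)=\frac12(1+\sin(2\pi ny))$, whose Lipschitz constant is $\pi n\le L$.

**Rewards.** We have $\langle S,Z(a)\rangle/q=\sum_{i,j,j'}a_{ij}s_{ij'}B^{j-j'-1}$, and the terms with $j>j'$ are integers. So $2\pi\langle S,Z(a)\rangle/q$ is congruent modulo $2\pi$ to

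$$\varphi(s,a)\triangleq\frac{2\pi}B\sum_{i,j}a_{ij}\tilde s_{ij},\qquad\tilde s_{ij}\triangleq\sum_{j'\ge j}s_{ij'}B^{j-j'}.$$

Since $B\ge20$, we have $s_{ij}\tilde s_{ij}\in[18/19,20/19]$ and $|\varphi(s,a)|\le1$. Averaging over $V$ shows that action $a$ has mean reward $\frac12+\frac\Delta4\sin\varphi(s,a)$. The derivative of the sine is at least $1/2$ on $[-1,1]$. If $a$ differs from $s$ in $H$ coordinates, its mean reward is therefore below that of action $s$ by at least

$$\frac\Delta8\cdot\frac{4\pi}B\cdot\frac{18}{19}\,H\ge\frac{H}{40\sqrt T}.\tag{8}$$

**Information.** The learner observes the integer $qny=J+q(W+k)$, where $J=(\langle S,Z(a)\rangle+V)\bmod q$. The integer $k$ satisfies $|k|\le dq+1$ and does not depend on $W$. Consider the simplified experiment in which the learner observes $J+qW$ instead. For each $s$, the two transcripts are within total variation distance $T(dq+1)/n\le1/50$.

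In the simplified experiment only $J$ carries information. Its mass function is $(1+\Delta\cos(2\pi J/q-\varphi(s,a)))/q$. Flipping one coordinate of $s$ changes $\varphi(s,a)$ by at most $4\pi/(B-1)\le14/B$, for every $a$. Bounding the KL divergence by the $\chi^2$ divergence, each round contributes at most

$$\frac{\Delta^2(14/B)^2}{1-\Delta}\le\frac1{4T}.$$

By the chain rule and Pinsker's inequality, the original transcripts under neighboring sign patterns are within total variation distance $\sqrt{1/8}+2/50\le0.4$. For uniform $s$, each coordinate of each $a_t$ thus differs from that of $s$ with probability at least $0.3$. By (8), the expected regret against action $s$, averaged over $s$, is at least $0.3\,dmT/(40\sqrt T)\ge dm\sqrt T/140$. ∎

## B Proof for the General Case

**Rounding.** Set

$$M=\Big\lceil\frac{48\sqrt d\,T}{\gamma\delta}\Big\rceil,\qquad n=\Big\lceil\frac{\gamma M^2}8\Big\rceil,\qquad Q=6M^2+1.$$

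Identify $\mathbb Z_Q$ with the integers in $[-3M^2,3M^2]$. We run SAIL with $\mathcal Z=\Theta=\mathbb Z_Q^d$, $\mathcal Y=\mathbb Z_Q$ and confidence parameter $\delta/2$. The copies see the original contexts. The other inputs are as follows.

- The feature $Z_{t,a}$ is $Mz_{t,a}$ with each coordinate rounded toward zero.
- The outcome is $Y_t=\lfloor M^2y_t\rfloor+U_t$, where $U_t$ is a fresh uniform draw from $\{0,\dots,n-1\}$.
- The utility is $\tilde u_t(Y,a)=\inf\{u_t(y,a):|y-Y/M^2|\le\gamma/2\}$.

*Proof of Theorem 2.* Let $\bar\theta$ be $M\theta$ rounded toward zero. Both $\bar\theta$ and $Z_{t,a}$ have norm at most $M$, so

$$\big|\langle\bar\theta,Z_{t,a}\rangle-M^2\langle\theta,z_{t,a}\rangle\big|\le2\sqrt d\,M.\tag{9}$$

Consequently the integer $k_t\triangleq\lfloor M^2y_t\rfloor-\lfloor M^2f_t\rfloor-\langle\bar\theta,Z_{t,a_t}\rangle$ satisfies $|k_t|\le3\sqrt d\,M$. Define

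$$U_t'=(U_t+k_t)\bmod n,\qquad F_t=\lfloor M^2f_t\rfloor+U'_t,\qquad Y_t^\circ(a)=\langle\bar\theta,Z_{t,a}\rangle+F_t.$$

Given the past, $(x_t,f_t,u_t)$ and $a_t$, the variable $U'_t$ is uniform on $\{0,\dots,n-1\}$. We may therefore regard it as drawn secretly before $a_t$, with $U_t$ recovered from it afterwards.

Consider the ideal run, which uses the same randomness but gives SAIL the outcome $Y^\circ_t(a_t)$ in place of $Y_t$. This is an instance of (3) with parameter $\bar\theta$ and baselines $F_t$, and it satisfies Assumption 1. The real and ideal runs coincide as long as $U_t+k_t\in\{0,\dots,n-1\}$. The probability that this ever fails is at most

$$T\cdot\frac{3\sqrt d\,M}{n}\le\frac{24\sqrt d\,T}{\gamma M}\le\frac\delta2.$$

By (9), every action satisfies

$$\big|Y^\circ_t(a)/M^2-y_t(a)\big|\le\frac{3\sqrt d}M+\frac\gamma8\le\frac\gamma2.$$

In particular $|Y_t^\circ(a)|\le3M^2$, so reduction modulo $Q$ does not change it. The same bound gives

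$$r_t^\gamma(a)\le\tilde u_t(Y_t^\circ(a),a)\le r_t(a).$$

When the runs coincide, $\mathrm{Reg}^\gamma(\pi)$ is thus at most the regret of the ideal run in the finite model. By Theorem 4 and a union bound, with probability at least $1-\delta$, for all $\pi$,

$$\mathrm{Reg}^\gamma(\pi)\le R_T(\pi)+17\sqrt{T\,d\log_2Q\,\big(d\ln Q+\ln(4/\delta)\big)}.$$

For $d\le T$ we have $\log Q=O(\log(T/(\gamma\delta)))$, which gives the claim. For $d>T$ it follows from $\mathrm{Reg}^\gamma(\pi)\le T$. ∎

*Proof of Corollary 3.* For (i), take $\gamma=(LT)^{-1/\alpha}$. Then $r_t\le r_t^\gamma+1/T$, so $\mathrm{Reg}(\pi)\le\mathrm{Reg}^\gamma(\pi)+1$.

For (ii), let $h=1/(\Lambda T)$ and $u_t^h(y,a)=h^{-1}\int_0^hu_t(y+e,a)\,de$. This utility is $(1/h)$-Lipschitz, and we apply (i) to it with $\delta=1/T$. Given the past and $(x_t,u_t)$, both $a_t$ and $\pi(x_t)$ are independent of $f_t$. Replacing $u_t^h$ by $u_t$ therefore changes the expected reward of each by at most $\Lambda h=1/T$ per round. ∎

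## C Proof of Theorem 5

We use the following facts from Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11). Suppose that $\|\theta\|_2\le1$ and $\|X_t\|_2\le1$. Suppose also that $o_t-\langle\theta,X_t\rangle$ is centered and $2$-sub-Gaussian given the past and $X_t$. Define

$$\Gamma_t=I+\sum_{i<t}X_iX_i^\top,\qquad\hat\theta_t=\Gamma_t^{-1}\sum_{i<t}X_io_i,\qquad\beta=1+2\sqrt{d\ln(T+T^2)}.$$

With probability at least $1-1/T$, we have $\|\hat\theta_t-\theta\|_{\Gamma_t}\le\beta$ for all $t\le T$. Moreover, $\sum_t\|X_t\|^2_{\Gamma_t^{-1}}\le2d\ln(1+T/d)$ always holds.

**The algorithm.** In round $t$, obtain $p_t$ from the learner. Draw $b_t,b'_t\sim p_t$ and a uniform sign $s_t$, all independently. Play $a_t=b_t$ if $s_t=1$, and $a_t=b_t'$ otherwise. Set $X_t=(z_{t,b_t}-z_{t,b'_t})/2$ and $o_t=s_ty_t$, which is the pairwise centering of Kirschner and Krause (2021). Give the learner the rewards

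$$\tilde r_t(a)=\min\Big\{1,\ u_t\big(y_t+\langle\hat\theta_t,z_{t,a}-z_{t,a_t}\rangle,a\big)+L\beta\|z_{t,a}-z_{t,a_t}\|_{\Gamma_t^{-1}}\Big\}.$$

Rank-one updates of $\Gamma_t^{-1}$ give the stated running time.

**Analysis.** We have

$$o_t-\langle\theta,X_t\rangle=s_t\Big(\tfrac12\langle\theta,z_{t,b_t}+z_{t,b'_t}\rangle+f_t\Big).$$

This is an independent sign times a quantity bounded by $2$, so the facts above apply. On the confidence event, the Lipschitz condition gives

$$r_t(a)\le\tilde r_t(a)\le r_t(a)+2L\beta\|z_{t,a}-z_{t,a_t}\|_{\Gamma_t^{-1}}.$$

Assumption 3 holds for every input sequence, so it applies to the vectors $\tilde r_t$. On the confidence event, for all $\pi$,

$$\sum_t\big[r_t(\pi(x_t))-\langle p_t,r_t\rangle\big]-R_T(\pi)\le2L\beta\sum_t\mathbb E_{a\sim p_t}\|z_{t,a}-z_{t,a_t}\|_{\Gamma_t^{-1}}.$$

Off this event, the left side is at most $T$. Since $a_t\sim p_t$, the $t$-th term of the last sum has the same expectation as $2\|X_t\|_{\Gamma_t^{-1}}$, and $\langle p_t,r_t\rangle-r_t(a_t)$ has mean zero. By the Cauchy–Schwarz inequality,

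$$\mathbb E\sup_\pi\big[\mathrm{Reg}(\pi)-R_T(\pi)\big]\le1+4L\beta\sqrt{2dT\ln(1+T/d)}.\qquad∎$$

## D Proof of Theorem 6

We use a baseline that hides everything about the effect except a noisy parity. Hiding a linear form modulo a lattice in this way is familiar from continuous LWE (Bruna et al., 2021).

Suppose that the algorithm exists. Fix an integer $k>(C+1)/c$, and set

$$T=d^{2k},\qquad n=100\,d\sqrt T,\qquad L=2n,\qquad K=100\,T.$$

These parameters are polynomial in $d$. For large $d$, the assumed regret bound is at most $T/32$.

**A slowly varying law.** Let $\phi(j)=\sqrt{2/n}\,\sin(\pi j/n)$ for integers $0<j<n$, and $\phi(j)=0$ elsewhere. Then $\phi^2$ is a probability mass function and $\langle\phi,\tau_1\phi\rangle=\cos(\pi/n)$. Hence $\|\tau_1\phi-\phi\|\le\pi/n$, and the triangle inequality gives

$$\|\tau_j\phi-\phi\|\le\pi|j|/n.\tag{10}$$

**The instance.** Draw $s\in\{0,1\}^d$ and $a^\star\in\mathcal A$ uniformly, and let $\theta=s/d$. In each round, independently draw $W_t\sim\phi^2$, bits $e_t,e_t'\sim\mathrm{Bernoulli}(1/4)$, and uniform vectors $\zeta_{t,a}\in\{0,1\}^d$. Set

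$$z_{t,a}=\frac{d\,\zeta_{t,a}}L,\qquad f_t=\frac{2W_t+e_t}L,\qquad\text{so that}\qquad y_t(a)=\frac{\langle s,\zeta_{t,a}\rangle+e_t+2W_t}{L}.$$

Each action also has a target bit $b_{t,a}$. For $a\ne a^\star$ it is uniform and independent of everything else, while $b_{t,a^\star}=\langle s,\zeta_{t,a^\star}\rangle+e'_t\bmod2$. The utility $u_t(\cdot,a)$ linearly interpolates the values $u_t(j/L,a)=\mathbf 1\{j\equiv b_{t,a}\bmod 2\}$. It is $L$-Lipschitz, and Assumption 2 holds.

Given everything the learner sees before acting, $a^\star$ has mean reward $\mathbb P(e_t=e'_t)=5/8$, and every other action has mean reward $1/2$. The expected regret against $a^\star$ is thus at least $T/8$ times the probability that $a^\star$ is never played. So the algorithm plays $a^\star$ with probability at least $3/4$.

**The distinguisher.** Take $KT$ samples $(\zeta_{t,a},l_{t,a})$, choose $a^\star$ uniformly, and simulate the algorithm with the features above. Use $b_{t,a^\star}=l_{t,a^\star}$, and fresh uniform target bits for the other actions. If the algorithm plays $a^\star$, stop and accept. Otherwise return the outcome $(2W_t+l_{t,a_t})/L$ and the utility, and continue. Reject if all $T$ rounds pass.

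Suppose first that the labels are uniform. Until the simulation stops, all target bits and outcome parities are independent and uniform. The run can therefore be coupled with one that does not depend on $a^\star$, and the acceptance probability is at most $T/K=1/100$.

Now suppose that the samples come from LPN. Identify the noise in $l_{t,a^\star}$ with $e'_t$, and the noise in $l_{t,a_t}$ with $e_t$. The latter identification is valid because the labels of actions other than $a^\star$ are unused before $a_t$ is chosen, and only one is used afterwards. Until $a^\star$ is played, the true instance differs from the simulation only in replacing $W_t$ by $W_t+j_t$, where

$$j_t=\big\lfloor(\langle s,\zeta_{t,a_t}\rangle+e_t)/2\big\rfloor\in\{0,\dots,d\}.$$

Condition on all randomness other than the $W_t$, and put $h=\pi d/n$. Given any common history, (10) shows that the two laws of the next outcome have Hellinger affinity at least $1-h^2/2$. By induction over the rounds, the stopped transcripts have affinity at least $(1-h^2/2)^T\ge1-Th^2/2$. Their total variation distance is therefore at most $h\sqrt T=\pi/100$.

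The distinguisher thus accepts LPN samples with probability at least $3/4-\pi/100>0.7$, and uniform samples with probability at most $0.01$. It runs in time polynomial in $d$, which contradicts the LPN assumption. ∎
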